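# An Entropy Correction to Chernoff's Formula for Sequential Tests of Composite Hypotheses with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the first-order theory of sequential testing an unknown parameter costs nothing. A single test attains, at every parameter value, the sample size $|\log\alpha|/I$, where $I$ is the smallest Kullback–Leibler rate to the rejected hypothesis. We show that this principle fails for dependent data, already for a Gaussian AR(2) process, and we find the rate that replaces $I$. Under a uniform law of large numbers for log-likelihood ratios, a localized mixture test attains the new rate for all moments of the sample size, and no test improves on it outside a null set of parameters. For Gaussian vector ARMA models with compact semialgebraic hypotheses we compute the rate in closed form. The correction to $I$ depends on the Jordan structure of the rejected hypothesis at the explosive roots of the true model. It at most doubles the sample size for scalar series, and its effect is unbounded for vector series. The standard mixture and adaptive tests lose more and may never stop.

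## 1. Introduction

Suppose that $X_1,X_2,\dots$ arrive one at a time and that the first $n$ of them have joint density $p_{\theta,n}$, $\theta\in\Theta$. For two simple hypotheses and i.i.d. data, the sequential probability ratio test (SPRT) minimizes both expected sample sizes [22]. Lai [10] showed that it remains asymptotically optimal for dependent data whose log-likelihood ratio obeys a suitable strong law.

For composite hypotheses $\mathsf H_j:\theta\in\Theta_j$, the benchmark goes back to Chernoff [5], Schwarz [19], and Kiefer and Sacks [8]. Rejecting $\mathsf H_j$ with error probability $\alpha\to0$ should take about
$$
\frac{|\log\alpha|}{I_j(\theta)},\qquad I_j(\theta)=\inf_{\vartheta\in\Theta_j}I(\theta,\vartheta), \tag{1.1}
$$
observations, where $I(\theta,\vartheta)$ is the Kullback–Leibler rate. The aim is to reach (1.1) at all $\theta$ with one test.

Tartakovsky [21] posed this problem for general non-i.i.d. models and studied the statistics
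$$
\log\frac{\int p_{\theta,n}\,\pi(d\theta)}{\sup_{\vartheta\in\Theta_j}p_{\vartheta,n}}
\qquad\text{and}\qquad
\log\frac{\prod_{t\le n}f_{\hat\theta_{t-1}}(X_t\mid X_1,\dots,X_{t-1})}{\sup_{\vartheta\in\Theta_j}p_{\vartheta,n}} . \tag{1.2}
$$
Here $\pi$ is a prior, $f$ denotes conditional densities, and $\hat\theta_{t-1}$ is an estimator based on the past. The first statistic defines the matrix mixture SPRT (MMSPRT). The second, which originates with Robbins and Siegmund [18], defines the adaptive matrix SPRT (AMSPRT). Both are instances of universal inference [23]. Tartakovsky proved that they attain (1.1) under $r$-complete convergence conditions, and he applied the result to stable autoregressions.

Other work points the same way. In one-parameter exponential families, not knowing $\theta$ costs only $O(\log|\log\alpha|)$ observations [15]. The first-order bound is attained for finite Markov chains [20]. For nonparametric i.i.d. hypotheses the best rate can be smaller than $I_j(\theta)$ even when the alternative is known [16]. However, Degenne and Serré [6] show that a single procedure attains that best rate throughout any dominated model on a countably generated space.

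Dependent data can reveal some coordinates of $\theta$ exponentially fast, as with the growth rate of an epidemic or of a price bubble. The mixture likelihood then falls behind the true one by a factor $e^{-nh(\theta)}$, and the entropy rate $h(\theta)$ competes with $I_j(\theta)$. This paper determines how much of that loss is unavoidable.

Sections 2–4 define a rate $J_j(\theta)$ for general models, prove that no test exceeds it on a set of positive measure, and construct a test that attains it. Section 5 evaluates the rate for Gaussian vector ARMA models:
$$
J_j(\theta)=\inf_{\vartheta}\Big\{I(\theta,\vartheta)-\sum_{\rho}\Big(g_\vartheta(\rho)-\frac1{m_\vartheta(\rho)}\Big)\log|\rho|\Big\}. \tag{1.3}
$$
The sum runs over the explosive roots of $\theta$, and the infimum over the $\vartheta\in\Theta_j$ that share these roots and their directions. The integers $g_\vartheta(\rho)$ and $m_\vartheta(\rho)$ are the number and the smallest size of the Jordan blocks of $\vartheta$ at $\rho$.

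Thus three rates that coincide in the classical theory separate. A test designed for one $\theta$ has rate $I_j$, the best single test has rate $J_j$, and the tests (1.2) have rate at most $I_j-h$. In particular, the uniform optimality problem of [21] can have no solution. Section 6 gives examples.

Several ingredients have precedents. Converses valid for almost every parameter are modeled on Rissanen [17]. The principle that local rather than global entropy governs testing is due to Le Cam [12] and Birgé [2]. Our priors adapt Catoni's localization [4]. Volume exponents like those behind (1.3) occur in singular learning theory [24], where they multiply $\log n$ rather than $n$. The decomposition of an explosive series used below is classical [1, 11]. Repeated explosive roots are known to make least squares inconsistent in vector autoregressions [13, 14]. To our knowledge, their effect on optimal tests has not been determined before.

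## 2. Problem formulation

Let $\Theta$ be a compact metric space with a Borel probability measure $\pi$. "Almost every $\theta$" always refers to $\pi$. The densities $p_{\theta,n}$ are positive and continuous in $\theta$. Write
$$
\lambda_{\theta,\vartheta}(n)=\log\frac{p_{\theta,n}}{p_{\vartheta,n}},\qquad p_{\pi,n}=\int p_{\theta,n}\,\pi(d\theta),\qquad \mathsf P_\pi=\int\mathsf P_\theta\,\pi(d\theta).
$$

The hypotheses are disjoint nonempty Borel sets $\Theta_0,\dots,\Theta_N$, and the rest of $\Theta$ is an indifference zone. A test is a pair $(T,d)$, where $T$ is a possibly infinite stopping time and $d\in\{0,\dots,N\}$ is the decision made at time $T$. Fix constants $c_{ji}>0$ and put
$$
\mathcal C(a)=\Big\{(T,d):\ \sup_{\vartheta\in\Theta_j}\mathsf P_\vartheta(T<\infty,\ d=i)\le e^{-c_{ji}a}\ \text{ for all } i\ne j\Big\}.
$$
A *family* of tests is a sequence $(T_a,d_a)\in\mathcal C(a)$, $a=1,2,\dots$. The goal set in [21] is a family such that, at every $\theta$,
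$$
\mathsf E_\theta[T_a^r]\sim\inf_{\mathcal C(a)}\mathsf E_\theta[T^r]\quad\text{as }a\to\infty . \tag{2.1}
$$
We consider all $r\ge1$ at once. For $R=(R_0,\dots,R_N)\in[0,\infty]^{N+1}$ define
$$
F(R)=\min_i\max_{j\ne i}\frac{c_{ji}}{R_j},\qquad \text{with } c/0=\infty,\quad c/\infty=0 .
$$

Events $E_n$ are called *overwhelming* under $\mathsf P_\theta$ if $\mathsf P_\theta(E_n^c)=O(n^{-s})$ for every $s$. This corresponds to $r$-complete convergence for all $r$.

Let $\Theta^\circ$ be a Borel set of full measure. Let $K_t(\theta,\vartheta)\in[0,\infty)$ be defined for $t>0$, $\theta\in\Theta^\circ$ and $\vartheta\in\Theta$. We assume that it is nondecreasing in $t$, Borel in $\theta$ and continuous in $\vartheta$. It plays the role of the Kullback–Leibler information in $t$ observations, and it may grow much faster than $t$.

**C1.** *Uniform Law of Large Numbers.* For every $\theta\in\Theta^\circ$ and $\varepsilon\in(0,1)$, the following events are overwhelming under $\mathsf P_\theta$:
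$$
K_{(1-\varepsilon)n}(\theta,\vartheta)-\varepsilon n\le\lambda_{\theta,\vartheta}(n)\le K_{(1+\varepsilon)n}(\theta,\vartheta)+\varepsilon n\quad\text{for all }\vartheta\in\Theta . \tag{2.2}
$$

**C2.** *Entropy Condition.* For every $\theta\in\Theta^\circ$ there is a finite limit
$$
h(\theta)=\lim_{t\to\infty}-\frac1t\log\int e^{-K_t(\theta,\vartheta)}\pi(d\vartheta).
$$

Let $G_n(\theta,\varepsilon)$ be the event that (2.2) holds and
$$
\big|\log(p_{\theta,n}/p_{\pi,n})-nh(\theta)\big|\le\varepsilon n .
$$
Since $p_{\pi,n}/p_{\theta,n}=\int e^{-\lambda_{\theta,\vartheta}(n)}\pi(d\vartheta)$, conditions C1 and C2 imply that these events are overwhelming under $\mathsf P_\theta$.

We now define the optimal rate. For a Borel set $B\subset\Theta^\circ$ of positive measure let
$$
Z_t(B,\vartheta)=\int_Be^{-K_t(\theta,\vartheta)}\pi(d\theta),\qquad
e_j(B)=\liminf_{t\to\infty}-\frac1t\log\sup_{\vartheta\in\Theta_j}Z_t(B,\vartheta).
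$$
Let $\kappa_j$ be the essential supremum of the functions $e_j(B)\mathbf 1_B$. That is, $\kappa_j$ is the smallest function, up to null sets, such that $\kappa_j\ge e_j(B)$ almost everywhere on each $B$. Put
$$
J_j(\theta)=\big(\kappa_j(\theta)-h(\theta)\big)^+,\qquad J=(J_0,\dots,J_N). \tag{2.3}
$$
An essential supremum is attained along a countable subfamily. Hence there is a sequence of sets $\mathcal U=(B_1,B_2,\dots)$ such that, for all $j$,
$$
\kappa_j(\theta)=\sup\{e_j(B):\theta\in B\in\mathcal U\}\quad\text{for almost every }\theta. \tag{2.4}
$$

A probability measure $\nu$ on $\Theta_j$ gives an upper bound:
$$
\kappa_j(\theta)\le\kappa^\nu(\theta):=\limsup_{t\to\infty}-\frac1t\log\int e^{-K_t(\theta,\vartheta)}\nu(d\vartheta)\quad\text{for almost every }\theta. \tag{2.5}
$$
Indeed, if $\kappa^\nu<x$ on a subset of $B$ of positive measure, then $\int Z_t(B,\vartheta)\,\nu(d\vartheta)\ge ce^{-xt}$ for some $c>0$ and all large $t$. Hence $e_j(B)\le x$. The next condition is needed only for the stronger form of the lower bound.

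**C3.** *Least Favorable Weights.* For each $j$, some $\nu_j$ gives equality in (2.5) almost everywhere.

**Remark 2.1.** Suppose that $K_t=tI(\theta,\vartheta)$ with $I$ continuous and $I(\theta,\theta)=0$, and that $\pi$ has full support. Then $h=0$. Small balls $B$, and a measure $\nu_j$ with atoms dense in $\Theta_j$, show that C3 holds and $J_j=\inf_{\vartheta\in\Theta_j}I(\theta,\vartheta)$. So (2.3) reduces to (1.1) in the classical case.

## 3. Asymptotic lower bounds for moments of the sample size

The classical lower bound lets each $\theta$ spend the whole error probability available at $\vartheta$. In fact, all distinguishable values of $\theta$ must share it. The next lemma expresses this in the manner of Kraft's inequality in coding theory.

**Lemma 3.1.** *Let $(T,d)\in\mathcal C(a)$, $i\ne j$ and $\vartheta\in\Theta_j$. For all $n$ and $\varepsilon\in(0,1)$,*
$$
\int_{\Theta^\circ}\mathsf P_\theta\big(T\le n,\ d=i,\ G_n(\theta,\varepsilon)\big)\,e^{nh(\theta)-K_{(1+\varepsilon)n}(\theta,\vartheta)}\,\pi(d\theta)\le e^{2\varepsilon n-c_{ji}a}. \tag{3.1}
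$$

*Proof.* The event $E=\{T\le n,d=i\}$ depends only on the first $n$ observations. Therefore
$$
e^{-c_{ji}a}\ge\mathsf P_\vartheta(E)=\int\mathsf E_\theta\Big[\mathbf 1_E\,\frac{p_{\vartheta,n}}{p_{\pi,n}}\Big]\pi(d\theta).
$$
On $G_n(\theta,\varepsilon)$, the ratio is at least $\exp\{nh(\theta)-K_{(1+\varepsilon)n}(\theta,\vartheta)-2\varepsilon n\}$. ∎

**Theorem 3.1.** *Assume C1 and C2. For every family of tests there is a null set outside which the following hold for all $r\ge1$.*

*(i) If $\theta\in\bigcup_i\Theta_i$, then $\limsup_a a^{-r}\mathsf E_\theta[T_a^r]\ge F(J(\theta))^r$.*

*(ii) If C3 holds, then $\mathsf P_\theta(T_a\le\tau a)\to0$ for every $\tau<F(J(\theta))$, also in the indifference zone. Consequently $\liminf_a a^{-r}\mathsf E_\theta[T_a^r]\ge F(J(\theta))^r$.*

*Proof.* Fix $i\ne j$ and a rational $\tau>0$. Put $n=\lfloor\tau a\rfloor$ and $u_a(\theta)=\mathsf P_\theta(T_a\le n,d_a=i)$. Let $u_a^\varepsilon(\theta)$ be the probability appearing in (3.1). Then $u_a-u_a^\varepsilon\to0$ on $\Theta^\circ$.

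(i) For rational $\beta,\varepsilon$ and a positive integer $a_0$, let
$$
B=\{\theta\in\Theta^\circ:\ h(\theta)\ge\beta,\ \ u_a^\varepsilon(\theta)\ge1/a_0\text{ for all }a\ge a_0\}.
$$
By (3.1), for $a\ge a_0$,
$$
\sup_{\vartheta\in\Theta_j}Z_{(1+\varepsilon)n}(B,\vartheta)\le a_0\,e^{(2\varepsilon-\beta)n-c_{ji}a}.
$$
Since $Z_t$ is monotone in $t$, it follows that
$$
\kappa_j\ge\frac{c_{ji}/\tau+\beta-2\varepsilon}{1+\varepsilon}\quad\text{almost everywhere on }B .
$$
There are countably many such sets. A point $\theta\in\Theta^\circ$ with $\liminf_a u_a(\theta)>0$ belongs to sets with $\varepsilon$ arbitrarily small and $\beta$ arbitrarily close to $h(\theta)$. Hence almost every such point satisfies $\tau J_j(\theta)\ge c_{ji}$.

Now let $\theta\in\Theta_i$ and $\tau<F(J(\theta))$. Some $j\ne i$ has $\tau J_j(\theta)<c_{ji}$, so outside a null set $\liminf_a u_a(\theta)=0$. The probability of a wrong decision tends to zero. Thus $\liminf_a\mathsf P_\theta(T_a\le\tau a)=0$, which proves (i).

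(ii) Integrate (3.1) against $\nu_j$, multiply by $e^{c_{ji}a-3\varepsilon n}$, and sum over $a$. The sum is finite. So for almost every $\theta$ and all rational $\varepsilon$,
$$
u_a^\varepsilon(\theta)\,e^{c_{ji}a+nh(\theta)-3\varepsilon n}\int e^{-K_{(1+\varepsilon)n}(\theta,\vartheta)}\nu_j(d\vartheta)\longrightarrow0 .
$$
If $\tau J_j(\theta)<c_{ji}$ and $\varepsilon$ is small, C3 shows that the factor multiplying $u_a^\varepsilon(\theta)$ tends to infinity. Hence $u_a(\theta)\to0$. When $\tau<F(J(\theta))$, every $i$ has such a $j$. Summing over $i$ proves (ii). ∎

## 4. Asymptotic optimality of localized mixture rules

### 4.1. The localized mixture sequential probability ratio test

Adapted statistics $L_0(n),\dots,L_N(n)$ define the *matrix test*
$$
T_a=\inf\{n\ge1:\ \text{for some }i,\ L_j(n)\ge c_{ji}a\text{ for all }j\ne i\},
$$
where $d_a$ is the least such $i$. The MMSPRT and AMSPRT are the matrix tests based on (1.2). Each uses one numerator against all $\vartheta$.

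We instead give each $\vartheta$ its own prior, concentrated on the alternatives that are hardest to tell from $\vartheta$. With $\mathcal U$ as in (2.4), let
$$
\pi_\vartheta(d\theta)=\sum_{l=1}^\infty\sum_{t=1}^\infty\frac{1}{l(l+1)\,t(t+1)}\cdot\frac{\mathbf 1_{B_l}(\theta)\,e^{-K_t(\theta,\vartheta)}}{Z_t(B_l,\vartheta)}\,\pi(d\theta), \tag{4.1}
$$
and
$$
L_j^*(n)=\inf_{\vartheta\in\Theta_j}\log\int e^{\lambda_{\theta,\vartheta}(n)}\pi_\vartheta(d\theta).
$$
Each $\pi_\vartheta$ is a probability measure. The integral is continuous in $\vartheta$ by dominated convergence, so $L_j^*(n)$ is measurable. We call the resulting matrix test $(T_a^*,d_a^*)$ the *localized mixture SPRT* (LMSPRT).

### 4.2. Error probabilities of the LMSPRT

**Lemma 4.1.** *The LMSPRT belongs to $\mathcal C(a)$ for every $a$.*

*Proof.* Let $\vartheta\in\Theta_j$. The process $\int e^{\lambda_{\theta,\vartheta}(n)}\pi_\vartheta(d\theta)$ is a nonnegative $\mathsf P_\vartheta$-martingale with mean one, and it dominates $e^{L_j^*(n)}$. A decision $i\ne j$ forces it to reach $e^{c_{ji}a}$. By Ville's inequality this has probability at most $e^{-c_{ji}a}$. ∎

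### 4.3. First-order asymptotic optimality of the LMSPRT

**Lemma 4.2.** *Let $R\in[0,\infty]^{N+1}$. Suppose that the events $\{L_j(n)\ge xn\}$ are overwhelming under $\mathsf P_\theta$ whenever $0<x<R_j$. Then the matrix test satisfies $\limsup_a a^{-r}\mathsf E_\theta[T_a^r]\le F(R)^r$ for all $r\ge1$.*

*Proof.* Let $\tau>F(R)$, and choose $i$ with $c_{ji}/\tau<R_j$ for all $j\ne i$. For $n\ge\tau a$,
$$
\mathsf P_\theta(T_a>n)\le\sum_{j\ne i}\mathsf P_\theta\big(L_j(n)<c_{ji}n/\tau\big).
$$
The right side does not depend on $a$ and decays faster than every power of $n$. Hence $\mathsf E_\theta[T_a^r]\le\lceil\tau a\rceil^r+o(1)$. ∎

**Theorem 4.1.** *Assume C1 and C2. For almost every $\theta$ and all $r\ge1$,*
$$
\limsup_{a\to\infty}a^{-r}\mathsf E_\theta[(T_a^*)^r]\le F(J(\theta))^r .
$$
*Thus the LMSPRT attains the bounds of Theorem 3.1.*

*Proof.* Fix $B\in\mathcal U$ and rational $\beta$ and $\varepsilon\in(0,1)$. Put $t=\lfloor(1-\varepsilon)n\rfloor$ and define the random variable
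$$
Q_n=\pi\big\{\theta'\in B:\ \lambda_{\theta',\vartheta}(n)\ge K_t(\theta',\vartheta)-\varepsilon n\ \text{ for all }\vartheta\in\Theta\big\}.
$$
Keeping one term of (4.1) gives
$$
L_j^*(n)\ge\log Q_n-\varepsilon n-\log\sup_{\vartheta\in\Theta_j}Z_t(B,\vartheta)-O(\log n). \tag{4.2}
$$

Let $B'=B\cap\{h\le\beta\}$ and $E_n=\{Q_n<e^{-n(\beta+2\varepsilon)}\}$. If $\theta\in B'$ and $G_n(\theta,\varepsilon)$ occurs, then $p_{\theta,n}\le e^{n(\beta+\varepsilon)}p_{\pi,n}$, and $\theta$ belongs to the set defining $Q_n$. By Fubini's theorem,
$$
\int_{B'}\mathsf P_\theta\big(E_n\cap G_n(\theta,\varepsilon)\big)\pi(d\theta)\le e^{n(\beta+\varepsilon)}\,\mathsf E_\pi[Q_n\mathbf 1_{E_n}]\le e^{-\varepsilon n}.
$$
Multiply by $e^{\varepsilon n/2}$ and sum over $n$. This shows that the events $E_n^c$ are overwhelming under $\mathsf P_\theta$ for almost every $\theta\in B'$.

For these $\theta$, (4.2) shows that $\{L_j^*(n)\ge xn\}$ is overwhelming whenever $x<(1-\varepsilon)e_j(B)-\beta-3\varepsilon$. There are countably many choices of $B,\beta,\varepsilon$. By (2.4), Lemma 4.2 applies with $R=J(\theta)$ for almost every $\theta$. ∎

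### 4.4. Comparison with the pointwise infimum, the MMSPRT and the AMSPRT

**Theorem 4.2.** *Assume C1 and C2, and suppose that the limits*
$$
I_j(\theta)=\lim_{t\to\infty}t^{-1}\inf_{\vartheta\in\Theta_j}K_t(\theta,\vartheta)\in[0,\infty]
$$
*exist on $\Theta^\circ$. Write $I(\theta)=(I_j(\theta))_j$ and $I^h(\theta)=((I_j(\theta)-h(\theta))^+)_j$. Let $r\ge1$.*

*(i) For every $\theta\in\Theta^\circ$, $\ a^{-r}\inf_{\mathcal C(a)}\mathsf E_\theta[T^r]\to F(I(\theta))^r$.*

*(ii) For every $\theta\in\Theta^\circ$, the MMSPRT satisfies $a^{-r}\mathsf E_\theta[T_a^r]\to F(I^h(\theta))^r$. If for each $i$ some $j\ne i$ has $I_j(\theta)<h(\theta)$, then $\mathsf P_\theta(T_a=\infty)\to1$.*

*(iii) Replace the numerator in (1.2) by the density $q_n$ of any fixed law for the process. This includes the AMSPRT with any estimator. For almost every $\theta$, $\liminf_a a^{-r}\mathsf E_\theta[T_a^r]\ge F(I^h(\theta))^r$, and the last assertion of (ii) holds.*

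*Proof.* Put $\ell_j(n)=\inf_{\vartheta\in\Theta_j}\lambda_{\theta,\vartheta}(n)$. By C1, $\ell_j(n)/n$ lies in any given neighborhood of $I_j(\theta)$ on overwhelming events.

(i) The matrix test based on the $\ell_j$ belongs to $\mathcal C(a)$ by Ville's inequality. Lemma 4.2 then gives the upper bound. For any test in $\mathcal C(a)$, the usual change of measure gives
$$
\mathsf P_\theta\big(T\le n,\ d=i,\ G_n(\theta,\varepsilon)\big)\le\exp\Big\{\inf_{\vartheta\in\Theta_j}K_{(1+\varepsilon)n}(\theta,\vartheta)+\varepsilon n-c_{ji}a\Big\}. \tag{4.3}
$$
Taking $n=\lfloor\tau a\rfloor$ with $\tau<F(I(\theta))$ and $\varepsilon$ small gives the lower bound.

(ii) The statistic is $L_j(n)=\ell_j(n)-\log(p_{\theta,n}/p_{\pi,n})$, so Lemma 4.2 gives the upper bound. By the Borel–Cantelli lemma,
$$
\limsup_n L_j(n)/n\le I_j(\theta)-h(\theta)\qquad\mathsf P_\theta\text{-a.s.} \tag{4.4}
$$
Hence $\liminf_a T_a/a\ge F(I^h(\theta))$ almost surely, and Fatou's lemma gives the lower bound. If $I_j(\theta)<h(\theta)$, then $\sup_nL_j(n)<\infty$ almost surely. This proves the last assertion.

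(iii) The ratio $q_n/p_{\pi,n}$ is a nonnegative $\mathsf P_\pi$-martingale. It is therefore bounded $\mathsf P_\theta$-almost surely for almost every $\theta$. For these $\theta$, (4.4) remains true, and so do its consequences. ∎

## 5. The optimal rate for Gaussian vector ARMA models

### 5.1. The entropy-corrected formula

Let $X_t\in\mathbb R^k$ satisfy
$$
X_t-\sum_{s=1}^pA_sX_{t-s}=\sum_{s=0}^qM_sw_{t-s},\qquad t\ge1,
$$
where $w_1,w_2,\dots$ are independent standard normal vectors and $X_t=w_t=0$ for $t\le0$. The parameter is $\theta=(A,M)$. Put
$$
A_\theta(z)=\mathrm{Id}-\sum_sA_sz^{-s},\qquad M_\theta(z)=\sum_sM_sz^{-s}.
$$

Let $\Theta=\mathcal A\times\mathcal M$. Here $\mathcal A$ is a closed ball in $\mathbb R^{pk^2}$, and $\mathcal M$ is a compact set on which $\det M_\theta(z)\ne0$ for $1\le|z|\le\infty$. Let $\pi$ be the product of normalized Lebesgue measure on $\mathcal A$ and any probability measure with support $\mathcal M$. The noise covariance and the moving-average part may thus be known or unknown.

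The *roots* of $\theta$ are the zeros of $\det A_\theta(z)$. A root $\rho$ is *explosive* if $|\rho|>1$. Call $\theta$ *regular* if $A$ is interior to $\mathcal A$, no root lies on the unit circle, and all explosive roots are simple. The regular points form an open set $\Theta^\circ$. It has full measure, because the other interior values of $A$ lie in a proper algebraic set. No regularity will be required of the points of $\Theta_j$.

For regular $\theta$, the letter $\rho$ runs over its explosive roots, and $v_\rho$ is a unit vector spanning $\ker A_\theta(\rho)$. Call $\vartheta$ *compatible* with $\theta$ if $A_\vartheta(\rho)v_\rho=0$ for all $\rho$. Let $\langle\cdot\rangle$ denote the mean over the unit circle, and set $\Phi=M_\vartheta^{-1}A_\vartheta A_\theta^{-1}M_\theta$. Using the Frobenius norm, define
$$
I(\theta,\vartheta)=\log\Big|\frac{\det M_\vartheta(\infty)}{\det M_\theta(\infty)}\Big|+\frac12\big\langle\|\Phi\|^2-k\big\rangle ,
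$$
$$
\Delta_t(\theta,\vartheta)=\max_\rho|\rho|^t\|A_\vartheta(\rho)v_\rho\|,\qquad K_t(\theta,\vartheta)=t\,I(\theta,\vartheta)^++\Delta_t(\theta,\vartheta)^2 .
$$
An empty maximum is zero. The function $I$ is continuous on $\Theta^\circ\times\Theta$. It is the Kullback–Leibler rate when $\vartheta$ is compatible with $\theta$.

For compatible $\vartheta$, let $g=g_\vartheta(\rho)=\dim\ker A_\vartheta(\rho)$. Let $m=m_\vartheta(\rho)$ be the least order of vanishing at $\rho$ of the minors of $A_\vartheta(z)$ of size $k-g+1$. These are the number and the smallest size of the Jordan blocks of the companion matrix of $\vartheta$ at $\rho$ [7, Chapter 1]. Let $J_j^*(\theta)$ denote the right side of (1.3), with the infimum over compatible $\vartheta\in\Theta_j$ and $\inf\varnothing=\infty$.

A set is *semialgebraic* if it is a finite union of sets described by finitely many polynomial equations and inequalities.

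**Theorem 5.1.** *Let $\Theta_0,\dots,\Theta_N$ be compact and semialgebraic. Then C1–C3 hold, $J_j=J_j^*$ almost everywhere, and any countable base $\mathcal U$ of nonempty open subsets of $\Theta^\circ$ satisfies (2.4). With this $\mathcal U$, the following hold for all $r\ge1$.*

*(i) At every regular $\theta$, the LMSPRT satisfies $\limsup_a a^{-r}\mathsf E_\theta[(T_a^*)^r]\le F(J^*(\theta))^r$.*

*(ii) Every family of tests satisfies $\liminf_a a^{-r}\mathsf E_\theta[T_a^r]\ge F(J^*(\theta))^r$ at almost every $\theta$.*

*(iii) Theorem 4.2 applies with*
$$
h(\theta)=k\sum_\rho\log|\rho|,\qquad I_j(\theta)=\inf\{I(\theta,\vartheta):\vartheta\in\Theta_j\text{ compatible with }\theta\}.
$$

The proof occupies Sections 5.2–5.5. Positive constants $c,C$ may depend on $\theta$ and on fixed neighborhoods, but not on $n$ or $t$.

### 5.2. Algebraic preliminaries

Fix a regular $\theta$. Let $\mathbb F_\rho$ be $\mathbb R$ or $\mathbb C$ according as $\rho$ is real or not, and let $f_\rho$ be its real dimension. In Cartesian products we keep one root from each conjugate pair. Numerical sums and products run over all explosive roots.

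The vectors $(\rho^{-1}v_\rho,\dots,\rho^{-p}v_\rho)$ are eigenvectors of the companion matrix for distinct eigenvalues, so they are linearly independent. Hence the affine map
$$
A'\longmapsto\big(A'(\rho)v_\rho\big)_\rho\in\prod\mathbb F_\rho^k\quad\text{is onto.} \tag{5.1}
$$

For $\theta'=(A',M')$ near $\theta$, the explosive roots $\rho'$ and the lines $[v']$ solve $A'(z)v=0$. The derivative of this equation in $(z,[v])$ is invertible because $\rho$ is simple. Its derivative in $A'$, taken jointly over the roots, is onto by (5.1). By the implicit function theorem,
$$
\sigma:\ A'\longmapsto(\rho',[v'])_\rho\in\prod\big(\mathbb F_\rho\times\mathbb P(\mathbb F_\rho^k)\big)
$$
is a smooth submersion, where $\mathbb P$ denotes projective space. In particular, preimages of null sets are null, and the image of $\pi$ restricted to a small neighborhood of $\theta$ has bounded density. The invertibility also gives, for a suitable choice of the unit vector $v'$,
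$$
|\rho'-\rho|+\|v'-v_\rho\|\le C\|A_{\theta'}(\rho)v_\rho\| . \tag{5.2}
$$

Next let $\vartheta$ be compatible with $\theta$, and fix $\rho$. Choose bases over $\mathbb F_\rho$ in the domain and the range so that $A_\vartheta(\rho)=\operatorname{diag}(\mathrm{Id}_{k-g},0)$ and $v_\rho=(0,\mathbf e)$, where $\mathbf e=(1,0,\dots,0)\in\mathbb F_\rho^g$. For $(\vartheta',z)$ near $(\vartheta,\rho)$, write $A_{\vartheta'}(z)$ in blocks and set
$$
H_{\vartheta'}(z)=-A_{11}^{-1}A_{12},\qquad S_{\vartheta'}(z)=A_{22}-A_{21}A_{11}^{-1}A_{12}.
$$
For $v=(x,y)$, block elimination gives
$$
\|A_{\vartheta'}(z)v\|\asymp\|x-H_{\vartheta'}(z)y\|+\|S_{\vartheta'}(z)y\| , \tag{5.3}
$$
where $\asymp$ means equality up to bounded factors.

The same elimination transforms $A_{\vartheta'}(z)$ into $\operatorname{diag}(\mathrm{Id},S_{\vartheta'}(z))$ by invertible analytic matrices. Therefore $A_{\vartheta'}$ has the numbers $(g,m)$ at a point exactly when $S_{\vartheta'}$ vanishes there to order $m$. In particular, $\rho$ is a root of $\vartheta$ of multiplicity at least $gm$.

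Finally, $\frac12(\|\Phi\|^2-k)\ge\log|\det\Phi|$, as one sees from the singular values. By Jensen's formula, $\langle\log|\det M_\vartheta|\rangle=\log|\det M_\vartheta(\infty)|$, and $\langle\log|\det A_\vartheta|\rangle$ is the sum of the logarithms of the moduli of the explosive roots of $\vartheta$. Hence, for compatible $\vartheta$,
$$
I(\theta,\vartheta)\ge\sum_\rho(gm-1)\log|\rho|=\sum_\rho m\Big(g-\frac1m\Big)\log|\rho| . \tag{5.4}
$$
It follows that $I(\theta,\vartheta)\ge0$ for compatible $\vartheta$, and that $J_j^*\ge0$.

### 5.3. The law of large numbers and the entropy

**Lemma 5.1.** *Conditions C1 and C2 hold, and $h$ and $I_j$ are as in Theorem 5.1(iii).*

*Proof.* Fix a regular $\theta$. The residuals computed under $\vartheta$ are $\eta_t=\sum_{u\ge1}\Phi^\infty_{t-u}w_u$, where $\Phi(z)=\sum_s\Phi_s^\infty z^{-s}$ is the expansion at infinity and $\Phi_s^\infty=0$ for $s<0$. We have
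$$
\lambda_{\theta,\vartheta}(n)=n\log\Big|\frac{\det M_\vartheta(\infty)}{\det M_\theta(\infty)}\Big|+\frac12\sum_{t\le n}\big(\|\eta_t\|^2-\|w_t\|^2\big).
$$

Let $\Phi_s$, $s\in\mathbb Z$, be the Laurent coefficients of $\Phi$ on the unit circle. By compactness, $\|\Phi_s\|\le C\gamma^{|s|}$ uniformly in $\vartheta$, for some $\gamma<1$. We may take $\gamma\ge1/|\rho|$ for all $\rho$.

In $|z|\ge1$ the only singularities of $A_\theta^{-1}M_\theta$ are simple poles at the $\rho$, with residues $v_\rho b_\rho^\top$ where $b_\rho\ne0$. The residue theorem gives $\Phi_s^\infty=\Phi_s+\sum_\rho\rho^{s-1}\operatorname{Res}_\rho\Phi$ for all $s\in\mathbb Z$. Thus $\eta_t=\eta_t^0+\eta_t^1$, where
$$
\eta_t^0=\sum_{u\ge1}\Phi_{t-u}w_u,\qquad
\eta_t^1=\sum_\rho\rho^{t-1}\xi_\rho\,M_\vartheta(\rho)^{-1}A_\vartheta(\rho)v_\rho,\qquad
\xi_\rho=\sum_{u\ge1}\rho^{-u}b_\rho^\top w_u .
$$

By standard bounds for Gaussian variables and their quadratic forms, the following events are overwhelming:

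- $\|w_u\|\le\max(n,u)^{1/4}$ for all $u$;
- $\big\|n^{-1}\sum_{t=1}^nw_{t-s}w_{t-s'}^\top-\mathbf 1_{\{s=s'\}}\mathrm{Id}\big\|\le n^{-1/4}$ for all $|s|,|s'|\le\log^2n$;
- $e^{-\sqrt n}\le|\xi_\rho|\le n$ for all $\rho$.

None of them involves $\vartheta$. On their intersection, Parseval's identity and the decay of $\Phi_s$ give, uniformly in $\vartheta$,
$$
\sum_{t\le n}\|\eta_t^0\|^2=n\langle\|\Phi\|^2\rangle+o(n),\qquad\max_{t\le n}\|\eta_t^0\|\le Cn^{1/4}.
$$

Put $D=\max_\rho|\xi_\rho||\rho|^n\|A_\vartheta(\rho)v_\rho\|$. Then $\|\eta_t^1\|\le CD\gamma^{n-t}$ for $t\le n$. The Vandermonde matrix of the distinct numbers $1/\rho$ is invertible, so the last few terms alone give $\sum_{t\le n}\|\eta_t^1\|^2\ge cD^2$. The cross term between $\eta^0$ and $\eta^1$ is at most $Cn^{1/4}D$ in absolute value. Consequently, uniformly in $\vartheta$,
$$
nI(\theta,\vartheta)+cD^2-o(n)\le\lambda_{\theta,\vartheta}(n)\le nI(\theta,\vartheta)+CD^2+o(n).
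$$

We have $e^{-\sqrt n}\Delta_n\le D\le n\Delta_n$ and $\Delta_{t+s}\ge\gamma^{-s}\Delta_t$ for $s\ge0$. So for large $n$,
$$
cD^2\ge2\Delta_{(1-\varepsilon)n}^2,\qquad CD^2\le\Delta^2_{(1+\varepsilon)n}.
$$
This gives the upper bound in (2.2). It also gives the lower bound wherever $I(\theta,\vartheta)>-\varepsilon/2$. By (5.4), the compact set $\{\vartheta:I(\theta,\vartheta)\le-\varepsilon/2\}$ contains no compatible point. On that set $\Delta_t$ grows exponentially and uniformly, so the spare term $\Delta^2_{(1-\varepsilon)n}$ exceeds $n|I|$. This proves C1.

By (5.1), $\int e^{-\Delta_t(\theta,\vartheta)^2}\pi(d\vartheta)\le C\prod_\rho|\rho|^{-kt}$. For the reverse bound, define
$$
W_t(\delta)=\{\theta'\in\Theta:\ |\theta'-\theta|<\delta,\ \Delta_t(\theta,\theta')\le1\}.
$$
Again by (5.1),
$$
\pi(W_t(\delta))\ge c(\delta)\prod_\rho|\rho|^{-kt}. \tag{5.5}
$$
Since $I(\theta,\theta)=0$, we have $K_t(\theta,\cdot)\le\varepsilon t+1$ on $W_t(\delta)$ for small $\delta$. This proves C2 with the stated $h$.

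Finally, if $K_t(\theta,\vartheta_t)=O(t)$ along a sequence $t\to\infty$, then every limit point of $\vartheta_t$ is compatible with $\theta$. Compactness of $\Theta_j$ and continuity of $I$ give the stated $I_j$. ∎

### 5.4. Two volume estimates

For compatible $\vartheta$ put
$$
\kappa(\theta,\vartheta)=I(\theta,\vartheta)+\sum_\rho\Big(k-g+\frac1m\Big)\log|\rho| .
$$
Its infimum over compatible $\vartheta\in\Theta_j$ is $\kappa_j^*(\theta)=J_j^*(\theta)+h(\theta)$.

The first estimate limits the volume of alternatives that one null point can imitate.

**Lemma 5.2.** *If $\theta$ is regular and $\beta<\kappa_j^*(\theta)$, then $e_j(U)\ge\beta$ for some neighborhood $U$ of $\theta$.*

*Proof.* By compactness it suffices to find, for each $\vartheta\in\Theta_j$, neighborhoods $U$ of $\theta$ and $V$ of $\vartheta$ such that $Z_t(U,\vartheta')\le Ce^{-\beta t}$ for all $\vartheta'\in V$. If $\vartheta$ is not compatible with $\theta$, then $\Delta_t\ge ce^{ct}$ on a small set $U\times V$, and the bound follows.

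Let $\vartheta$ be compatible, and let $\varepsilon$ be small. Shrink $U$ and $V$ so that $I(\theta',\vartheta')\ge I(\theta,\vartheta)-\varepsilon$ and $|\rho'|\ge|\rho|e^{-\varepsilon}$ on $U\times V$. The points $\theta'$ with $\Delta_t(\theta',\vartheta')>e^{\varepsilon t}$ contribute at most $\exp(-e^{2\varepsilon t})$ to $Z_t$. The other points satisfy
$$
\|A_{\vartheta'}(\rho')v'\|\le\delta_\rho:=|\rho|^{-t}e^{2\varepsilon t}\quad\text{for all }\rho .
$$

Fix $\rho$, and put $f=f_\rho$ and $s=1/m-\varepsilon\in(0,1)$. We claim that, uniformly in $\vartheta'\in V$,
$$
\operatorname{vol}\big\{(z,[v])\text{ near }(\rho,[v_\rho]):\ \|A_{\vartheta'}(z)v\|\le\delta\big\}\le C\delta^{f(k-g+s)} . \tag{5.6}
$$
Use the chart $v=(x,y)$ with $y=(1,y')$ and $\|y'\|\le1$. For given $(z,y)$, (5.3) confines $x$ to a ball of radius $C\delta$. This contributes the factor $\delta^{f(k-g)}$.

It remains to bound the volume of the set where $\|S_{\vartheta'}(z)y\|\le C\delta$. Fix $z$ and take the row of $S=S_{\vartheta'}(z)$ with the largest norm. It defines an affine function $u+u'\cdot y'$.

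- If $\|u'\|\ge|u|/2$, then $y'$ lies in a slab of volume at most $C(\delta/\|S\|)^f$.
- Otherwise the function has modulus at least $c\|S\|$, so no $y'$ qualifies unless $\|S\|\le C\delta$. This case covers $g=1$.

In both cases the volume in $y'$ is at most $C\min(1,\delta/\|S\|)^f\le C(\delta/\|S\|)^{fs}$.

Some entry of $S_\vartheta$ has a zero of order exactly $m$ at $\rho$. By Rouché's theorem and the minimum modulus principle, after shrinking $V$,
$$
\|S_{\vartheta'}(z)\|\ge c\prod_{l=1}^m|z-z_l|
$$
on a fixed disc about $\rho$, for some complex numbers $z_l=z_l(\vartheta')$. Since $sm<1$, Hölder's inequality bounds $\int\|S_{\vartheta'}(z)\|^{-fs}dz$ over the part of this disc in $\mathbb F_\rho$, uniformly in $\vartheta'$. This proves (5.6).

The image of $\pi|_U$ under $\sigma$ has bounded density. Therefore
$$
Z_t(U,\vartheta')\le Ce^{-t(I(\theta,\vartheta)-\varepsilon)}\prod_\rho\delta_\rho^{\,k-g+1/m-\varepsilon}+\exp(-e^{2\varepsilon t})\le Ce^{-t(\kappa(\theta,\vartheta)-O(\varepsilon))}.
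$$
Since $\kappa(\theta,\vartheta)>\beta$, a small $\varepsilon$ completes the proof. ∎

The second estimate shows that one measure on $\Theta_j$ matches this exponent for almost all alternatives at once. We use two standard facts. A semialgebraic set is a finite disjoint union of smooth submanifolds [3, Proposition 2.9.10]. The critical values of a smooth map between manifolds form a null set (Sard's theorem).

**Lemma 5.3.** *There is a probability measure $\nu_j$ on $\Theta_j$ with $\kappa^{\nu_j}\le\kappa_j^*$ almost everywhere.*

*Proof.* Consider a list of triples $(\mathbb F_l,g_l,m_l)$, $l=1,\dots,L$, where $0\le L\le pk$, $\mathbb F_l\in\{\mathbb R,\mathbb C\}$ and $1\le g_lm_l\le pk$. Form the set of tuples $\omega=(\vartheta,z_1,\dots,z_L)$ such that $\vartheta\in\Theta_j$, $z_l\in\mathbb F_l$, $|z_l|>1$, and $A_\vartheta$ has the numbers $(g_l,m_l)$ at $z_l$.

These are conditions on minors and finitely many of their derivatives, so the set is semialgebraic. Split it into smooth submanifolds $\Sigma$. Doing this for every list gives finitely many manifolds. On each choose a probability measure with a positive continuous density. Let $\nu_j$ be the average of their images under $\omega\mapsto\vartheta(\omega)$.

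The ranks of the matrices $A_\vartheta(z_l)$ are constant on $\Sigma$. Hence
$$
\mathcal E=\{(\omega,[v_1],\dots,[v_L]):\ \omega\in\Sigma,\ A_{\vartheta(\omega)}(z_l)v_l=0\text{ for all }l\}
$$
is a smooth manifold. Let $\Gamma$ send a point of $\mathcal E$ to $(z_l,[v_l])_l$. By Sard's theorem, and because $\sigma$ is a submersion, almost every $\theta$ has the property that $\sigma(\theta)$ is not a critical value of any of these maps.

Fix such a $\theta$ and a compatible $\vartheta\in\Theta_j$. The tuple $\omega_0=(\vartheta,(\rho)_\rho)$ lies in some $\Sigma$, and $\Gamma$ is a submersion at $(\omega_0,([v_\rho])_\rho)$. Use the coordinates of (5.3) at each root.

For $\omega\in\Sigma$ near $\omega_0$, the matrix $S_{\vartheta(\omega)}$ vanishes to order $m$ at $z_\rho(\omega)$. So $\mathcal E$ is described by $x=H_{\vartheta(\omega)}(z_\rho(\omega))y$, and
$$
\Gamma(\omega,y)=\big(z_\rho(\omega),\ H_{\vartheta(\omega)}(z_\rho(\omega))y_\rho,\ y_\rho\big)_\rho .
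$$
It follows that $\omega\mapsto\big(z_\rho(\omega),H_{\vartheta(\omega)}(z_\rho(\omega))\mathbf e\big)_\rho$ is a submersion at $\omega_0$. Replacing the argument of $H$ by the constant $\rho$ changes the differential of the second component by a multiple of $dz_\rho$. Hence
$$
\omega\longmapsto\big(z_\rho(\omega)-\rho,\ H_{\vartheta(\omega)}(\rho)\mathbf e\big)_\rho
$$
is also a submersion at $\omega_0$, and it vanishes there.

Consequently, in any fixed neighborhood of $\omega_0$, the conditions
$$
|z_\rho(\omega)-\rho|\le|\rho|^{-t/m},\qquad\|H_{\vartheta(\omega)}(\rho)\mathbf e\|\le|\rho|^{-t}\qquad\text{for all }\rho
$$
hold on a set of measure at least $c\prod_\rho|\rho|^{-t(k-g+1/m)}$. On that set
$$
\|S_{\vartheta(\omega)}(\rho)\|\le C|z_\rho(\omega)-\rho|^m\le C|\rho|^{-t},
$$
so $\Delta_t(\theta,\vartheta(\omega))\le C$ by (5.3). If the neighborhood is small, then also $I(\theta,\vartheta(\omega))^+\le I(\theta,\vartheta)+\varepsilon$. Thus $\kappa^{\nu_j}(\theta)\le\kappa(\theta,\vartheta)+\varepsilon$. Let $\varepsilon\to0$ and take the infimum over $\vartheta$. ∎

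### 5.5. Proof of Theorem 5.1 and consequences

Lemma 5.1 gives C1, C2 and part (iii). Lemma 5.2, inequality (2.5) and Lemma 5.3 give, almost everywhere,
$$
\kappa_j^*(\theta)\le\sup\{e_j(B):\theta\in B\in\mathcal U\}\le\kappa_j(\theta)\le\kappa^{\nu_j}(\theta)\le\kappa_j^*(\theta).
$$
This proves (2.4), C3 and $J_j=J_j^*$. Part (ii) now follows from Theorem 3.1(ii).

Theorem 4.1 gives part (i) almost everywhere. To obtain it at a given regular $\theta$, we bound $Q_n$ in (4.2) directly. Let $\theta\in B\in\mathcal U$, $t=\lfloor(1-\varepsilon)n\rfloor$ and $\varepsilon'=\varepsilon/6$. Take $\delta$ small, $n$ large, and $\theta'\in W_{(1+\varepsilon')n}(\delta)\subset B$.

By (5.2), for all $\vartheta$,
$$
\|A_\vartheta(\rho')v'\|\le\|A_\vartheta(\rho)v_\rho\|+C|\rho|^{-n}.
$$
Also $|\rho'|^t\le|\rho|^{(1-2\varepsilon')n}$. Hence $\Delta_t(\theta',\vartheta)\le\Delta_{(1-2\varepsilon')n}(\theta,\vartheta)+1$. Together with the continuity of $I$, this gives
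$$
K_t(\theta',\vartheta)\le K_{(1-\varepsilon')n}(\theta,\vartheta)+\varepsilon'n+2 .
$$
On $G_n(\theta,\varepsilon')$ we have $\lambda_{\theta,\theta'}(n)\le3\varepsilon'n$. So for all $\vartheta$,
$$
\lambda_{\theta',\vartheta}(n)=\lambda_{\theta,\vartheta}(n)-\lambda_{\theta,\theta'}(n)\ge K_{(1-\varepsilon')n}(\theta,\vartheta)-4\varepsilon'n\ge K_t(\theta',\vartheta)-\varepsilon n .
$$

By (5.5), $Q_n\ge ce^{-(1+\varepsilon')nh(\theta)}$ on the overwhelming event $G_n(\theta,\varepsilon')$. Insert this in (4.2), choose $B$ by Lemma 5.2, and let $\varepsilon$ be small. Then $\{L_j^*(n)\ge xn\}$ is overwhelming for every $x<J_j^*(\theta)$. Lemma 4.2 gives part (i). ∎

**Corollary 5.1.** *In the setting of Theorem 5.1, let $\Theta^*$ be the set of regular $\theta$ with $0<F(I(\theta))<\infty$.*

*(i) A family satisfying (2.1) almost everywhere on $\Theta^*$ exists if and only if $F(J^*)=F(I)$ almost everywhere on $\Theta^*$.*

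*(ii) If no point of $\bigcup_j\Theta_j$ has a multiple explosive root, the LMSPRT satisfies (2.1) at every point of $\Theta^*$.*

*(iii) The MMSPRT violates (2.1) at every point of $\Theta^*$ that has an explosive root. The AMSPRT violates it at almost every such point.*

*(iv) If $k=1$, then $F(J^*)\le2F(I)$.*

*Proof.* Parts (i)–(iii) follow from Theorems 4.2 and 5.1. For (ii), a simple root has $g=m=1$, so $J_j^*=I_j$. For (iii), $F(I^h)>F(I)$ on $\Theta^*$ when $h>0$.

If $k=1$, then $g=1$, and each nonzero term of the correction in (1.3) has $m\ge2$. By (5.4) the correction is at most $I(\theta,\vartheta)/2$. This proves (iv). ∎

## 6. Examples

In all examples $N=1$, $c_{01}=c_{10}=1$, $q=0$ and $M_0=\mathrm{Id}$. The ball $\mathcal A$ contains both hypotheses in its interior. Thus $a=|\log\alpha|$, where $\alpha$ bounds both error probabilities.

For scalar AR(2) models, if $\theta$ has real roots $(\rho,\phi)$ with $\rho>1>|\phi|$ and $\vartheta$ has roots $(\rho,\phi')$, then
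$$
I(\theta,\vartheta)=\frac{(\phi'-\phi)^2}{2(1-\phi^2)},\qquad h(\theta)=\log\rho .
$$

### 6.1. Example 1: Testing for correlation under an unknown growth rate

Let $\rho\in[1.1,1.3]$ be a nuisance parameter. Test $\mathsf H_0:\phi\in[-0.5,0]$ against $\mathsf H_1:\phi\in[0.3,0.9]$. By Corollary 5.1(ii), the LMSPRT satisfies (2.1) at every point of both hypotheses.

At $(\rho,\phi)=(1.2,0.3)$ we have $I_0\approx0.049$ and $h\approx0.182$. There the probability that the MMSPRT ever stops tends to zero.

### 6.2. Example 2: Testing for the number of explosive roots

Under $\mathsf H_0$ both roots lie in $[1.1,1.3]$. Under $\mathsf H_1$ one root $\rho$ lies in $[1.1,1.3]$ and the other root $\phi$ lies in $[-0.95,0.95]$. Both hypotheses are compact and have nonempty interior. For $\theta\in\Theta_1$,
$$
I_0=\frac{(1.1-\phi)^2}{2(1-\phi^2)},\qquad
J_0^*=\min\Big\{I_0,\ \frac{(\rho-\phi)^2}{2(1-\phi^2)}-\frac12\log\rho\Big\}.
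$$
At $(\rho,\phi)=(1.12,0.9)$ the three rates are as follows.

| Procedure | Rate | Coefficient of $a$ in the expected sample size |
|---|---|---|
| Test designed for this $\theta$ | $I_0\approx0.1053$ | $9.5$ |
| Best single test (LMSPRT) | $J_0^*\approx0.0707$ | $14.1$ |
| MMSPRT, AMSPRT | $I_0-h\approx-0.0081$ | $\infty$ |

The rates are continuous in $\theta$, so this comparison applies at almost every nearby point. Hence no family of tests is uniformly first-order optimal in this problem.

The factor $2$ in Corollary 5.1(iv) is sharp. Let $\Theta_0$ consist of the models with a double root in a small interval around $\rho>1$. Let $\Theta_1$ be a small closed ball around the model with roots $(\rho,1/\rho)$. At its center $I_0=(\rho^2-1)/2$ and $J_0^*=I_0-\frac12\log\rho$. Thus $I_0/J_0^*\to2$ as $\rho\downarrow1$.

### 6.3. Example 3: Testing for a common growth rate in two streams

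Let $k=2$ and $p=1$. Under $\mathsf H_0$, $A_1=\rho'\,\mathrm{Id}$ with $\rho'$ in a small interval around $\rho>1$. Let $\Theta_1$ be a small closed ball around $\operatorname{diag}(\rho,1/\rho)$. Now $g=2$ and $m=1$, so at the center
$$
I_0=\frac{\rho^2-1}{2},\qquad J_0^*=\frac{\rho^2-1}{2}-\log\rho .
$$
The ratio $I_0/J_0^*$ is asymptotic to $1/(\rho-1)$ as $\rho\downarrow1$, so it is unbounded.

For $\rho=1.01$ the ratio exceeds $100$. At almost every $\theta$ near the center, every family of tests asymptotically needs more than a hundred times the sample size (1.1). Yet (1.1) can be attained at any one of these points.

## 7. Concluding remarks

1. The null set in the lower bounds cannot be removed. Averaging each $\pi_\vartheta$ with a point mass at a chosen $\theta$ gives the rate $I_j$ at that point, and it lowers the statistics by at most $\log2$. The classical rate therefore survives as a form of superefficiency.

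2. If $\theta$ is regular and $F(I(\theta))=0$, Theorem 5.1 says only that $T_a^*=o(a)$. The LMSPRT is first-order optimal there as well. Let $\gamma_j$ be the minimum over $\vartheta\in\Theta_j$ of the largest $\log|\rho|$ with $A_\vartheta(\rho)v_\rho\ne0$, taken as zero for compatible $\vartheta$. Put $\gamma_*=\max_i\min_{j\ne i}\gamma_j>0$.

   By compactness, $1+\inf_{\Theta_j}K_t=e^{2\gamma_jt+o(t)}$. So (4.3) gives the lower bound $(1-o(1))\log a/(2\gamma_*)$ on the sample size. The terms with $t=1$ in (4.1) have density bounded below near $\theta$, so integrating over $W_{2n}(\delta)$ gives $L_j^*(n)\ge\ell_j(n)-Cn$ on overwhelming events. The argument of Lemma 4.2 then gives the matching upper bound for all moments.

3. The error bounds of the LMSPRT hold at all points of the hypotheses. We make no general claim about its sample size when the true parameter has a unit root or a multiple explosive root.

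   For scalar autoregressions with known variance, the tests can be made bounded. Least squares is then strongly consistent whatever the roots [11], so mixtures over different hypotheses are mutually singular. By Dini's theorem, their total variation distance on $n$ observations tends to one uniformly. The minimax sum of the two error probabilities equals one minus the distance between the convex hulls [9], so fixed-sample tests with arbitrarily small maximal errors exist. Running the sequential test at level $a+1$ and truncating it with such a test preserves our upper bounds.

4. The LMSPRT is explicit but not recursive. It remains to find a recursive test with rate (1.3), and to evaluate (2.3) for nonlinear models with exponential growth.
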